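# Overfitting via Importance Sampling: A Sharp Threshold for the Effective Sample Size Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

To train deep policies, parameter-based POIS maximizes a self-normalized importance sampling estimate minus $\lambda/\sqrt{\widehat{\mathrm{ESS}}}$, where $\widehat{\mathrm{ESS}}$ is the empirical effective sample size. We determine how far this penalty can be trusted. We consider a Gaussian hyperpolicy with fixed covariance and $d$ mean parameters, a batch of $N$ trajectories with $d\gg\log^{10}N$, and returns in $[-1,1]$ that may depend on the policy parameters in any way.

Suppose that the best unrestricted reweighting of the batch discards at least one trajectory. We give an explicit, asymptotically sharp threshold on $d$ for the Gaussian family to reach the value of that reweighting. Above it, the surrogate has no maximizer, and the Rényi divergence tends to infinity along every maximizing sequence. The proof extends the Donoho–Tanner phase transition for Gaussian polytopes to vertex sets chosen by an arbitrary pointwise rule. We also show that the smallest $\lambda$ guaranteeing a maximizer in every environment lies between $\frac12\sqrt{\min\{d,N\}}$ and $2\sqrt{\min\{d,N\}}$.

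## 1 Introduction

Off-policy search methods reuse a batch of trajectories by reweighting it, and they need a rule that keeps the optimizer where the reweighting is reliable. Policy Optimization via Importance Sampling (POIS), by Metelli, Papini, Faccio and Restelli [1], derives such a rule from a confidence bound. It subtracts $\lambda\sqrt{d_2/N}$ from the estimated return, where $d_2$ is the exponentiated 2-Rényi divergence between the target and behavioral distributions.

For deep policies this penalty proved too conservative. The authors therefore replace $N/d_2$ with the empirical effective sample size [2] and optimize the parameters of each neuron separately [1, Section 6.2 and Appendices E.4–E.5]. The coefficient $\lambda$ is still set by a confidence level, with no dependence on the dimension.

The new penalty sees the target only through the $N$ sampled weights. Empirical diagnostics of this kind can miss errors even for a fixed target [3], and an optimizer can exploit the weights it controls [4]. It is remarked in [1, Section 4] that a sufficiently flexible target would concentrate the unpenalized estimate on the best sample. How much flexibility does it take to overcome the penalty as well?

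The question turns out to be geometric: it asks whether the best sampled parameters span a face of the convex hull of the batch. For a set of vertices chosen independently of the points, the answer is the weak threshold of Donoho and Tanner [5, 6]. Here the set is chosen by the returns, which depend on the points through an unknown environment and a neural network. Candès and Sur [7] solve a related separation problem when the labels follow a logistic model. No such model is available for returns.

In this paper, we find the threshold without any model for the returns. After fixing the setting (Section 2), we solve the surrogate over all weight vectors and relate its solution to faces (Section 3). We then prove a phase transition, of independent interest, for faces selected by an arbitrary pointwise rule (Section 4). Finally, we apply it to policy optimization (Section 5). We obtain the sharp threshold, an overfitting bound that does not improve with the batch size, and the order of the penalty needed for a maximizer to exist. Earlier work is discussed further in Appendix A, and all proofs are in Appendix B.

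## 2 Preliminaries

In parameter-based policy search, a hyperpolicy draws policy parameters $x\in\mathbb R^d$, and one episode of the resulting policy yields a return $R\in[-1,1]$. We call the conditional law of $R$ given $x$ the *environment*, and we place no restriction on it. In particular, $x$ may be the weights of one neuron, with the other sampled weights counted as noise.

After an affine change of coordinates, the behavioral hyperpolicy is $Q=\mathcal N(0,I_d)$ and the targets are $P_\mu=\mathcal N(\mu,I_d)$. Then $d_2(P_\mu\|Q)=e^{\|\mu\|^2}$. Let $J(\mu)$ be the expected return under $P_\mu$. Given i.i.d. pairs $(x_i,R_i)$, $i\in[N]$, collected with $Q$, put

$$
\widetilde w_i(\mu)=\frac{e^{\langle\mu,x_i\rangle}}{\sum_j e^{\langle\mu,x_j\rangle}},\qquad
\widetilde J(\mu)=\sum_i\widetilde w_i(\mu)R_i,\qquad
\widehat{\mathrm{ESS}}(\mu)=\frac1{\|\widetilde w(\mu)\|^2}.
$$

Vector norms are Euclidean. For $\lambda>0$, the self-normalized practical surrogate of [1] is

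$$
\mathcal L_\lambda(\mu)=\widetilde J(\mu)-\frac{\lambda}{\sqrt{\widehat{\mathrm{ESS}}(\mu)}}. \tag{1}
$$

Almost surely the $x_i$ are in general position, meaning that any $d+1$ or fewer of them are affinely independent. We assume this throughout.

**Asymptotic regime.** Asymptotic statements refer to an arbitrary sequence of problems with

$$
N\to\infty,\qquad d/\log^{10}N\to\infty. \tag{2}
$$

The environment may change along the sequence. "With high probability" (w.h.p.) means with probability tending to one. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $z_+=\max\{z,0\}$.

## 3 Optimization over Importance Weights

The surrogate depends on $\mu$ only through the weights. Indeed, $\mathcal L_\lambda(\mu)=F(\widetilde w(\mu))$, where $F(w)=\sum_iw_iR_i-\lambda\|w\|$. Let $c_\lambda$ be the unique solution of

$$
\sum_i(R_i-c_\lambda)_+^2=\lambda^2 .
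$$

Write $S_c=\{i:R_i>c\}$, and call $E_\lambda=S_{c_\lambda}$ the *elite set*.

We say that $S\subseteq[N]$ is a *face* if there are $u\ne0$ and $b$ with $\langle u,x_i\rangle\le b$ for all $i$, and with equality for all $i\in S$. Every subset of a face is a face.

**Lemma 3.1.** *The maximum of $F$ over probability vectors is $c_\lambda$, attained only at $w_i^*\propto(R_i-c_\lambda)_+$. Moreover:*

1. *Suppose $E_\lambda\neq[N]$. Then $\sup_\mu\mathcal L_\lambda(\mu)=c_\lambda$ if and only if $E_\lambda$ is a face. In that case the supremum is not attained, and every maximizing sequence has $\widetilde w(\mu)\to w^*$ and $\|\mu\|\to\infty$.*
2. *If $S_c\ne[N]$ is a face, then $\mathcal L_\lambda$ has no stationary point with $\mathcal L_\lambda(\mu)\ge c$.*

We call the surrogate *saturated* if $\sup_\mu\mathcal L_\lambda=c_\lambda$. In the saturated case of part 1, the true effective sample size $N/d_2$ tends to zero along every maximizing sequence, while its estimate tends to $1/\|w^*\|^2$. For success/failure returns, this limit is the number of successes.

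The condition $E_\lambda\ne[N]$ is equivalent to $\lambda^2\le\sum_i(R_i-\min_jR_j)^2$. For a fixed nondegenerate return distribution, the right side is of order $N$.

## 4 Faces Selected by an Arbitrary Rule

In this section, $(x_i,y_i)$ are i.i.d. copies of a pair $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and $y\in\{0,1\}$. The conditional law of the label $y$ given $x$ is arbitrary. Let $\rho=\Pr(y=1)$ and $S=\{i:y_i=1\}$.

### 4.1 The Threshold

Let $\ell_1(z)=z^2$ and $\ell_0(z)=z_+^2$. With $Z\sim\mathcal N(0,1)$ independent of $(x,y)$, define

$$
\kappa=\inf_{v\in\mathbb R^d,\ b\in\mathbb R}\ \mathbb E\,\ell_y\big(Z+\langle v,x\rangle-b\big). \tag{3}
$$

**Theorem 4.1.** *Assume (2) and fix $\varepsilon\in(0,1)$. If $N\kappa\le(1-\varepsilon)d$, then w.h.p. $S$ is a face. If $N\kappa\ge(1+\varepsilon)d$, then w.h.p. $S$ is not a face.*

Restricting (3) to $v=0$ gives the Donoho–Tanner curve

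$$
\psi(\rho)=\inf_b\big\{\rho(1+b^2)+(1-\rho)\,\mathbb E(Z-b)_+^2\big\},
$$

and we always have

$$
\rho\le\kappa\le\psi(\rho)\le\min\{1,\ 2\rho\log(e/\rho)\}. \tag{4}
$$

Independent labels have $\kappa=\psi(\rho)$ by Jensen's inequality. Hence dependence between the labels and the points can only lower the threshold. It can do so by an unbounded factor. As $\rho\to0$ we have $\psi(\rho)\sim2\rho\log(1/\rho)$, whereas the indicator of a half-space of measure $\rho\le1/2$ has $\kappa\le5\rho$ (Lemma B.2).

### 4.2 A Gaussian Decomposition

Given the labels, the points are no longer Gaussian, and the rule may use all $d$ coordinates. The next lemma restores Gaussianity outside a small subspace. We write $x_V$ for the projection of $x$ onto $V$.

**Lemma 4.2.** *Let $d<N$, $\rho>0$, $h=\rho\log(e/\rho)$, $s\ge1$ and $v\in\mathbb R^d$. There are a subspace $V\ni v$ with $\dim V\le s+1$ and, on an extended probability space, a decomposition*

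$$
x=x_V+g+\Delta,
$$

*where $g$ is standard Gaussian on $V^\perp$ and independent of $(x_V,y)$. For an absolute constant $C$, the remainder satisfies*

$$
\big\|\mathbb E\,\Delta\Delta^{T}\big\|_F^2\le\frac{4h^2}{s},\qquad
\mathbb E\|\Delta\|^4\le128\,h\log N+\frac CN .
$$

The first bound says that the remainder is spread over many directions. This makes the matrix of remainders negligible in operator norm, even when it is not negligible in Frobenius norm.

## 5 Overfitting in Policy Optimization

### 5.1 Saturation

Let $\kappa(c)$ be the quantity (3) for the label $y=\mathbf 1\{R>c\}$. It is a deterministic function of $c$, fixed by the environment.

**Theorem 5.1.** *Assume (2) and fix $\varepsilon\in(0,1)$. In every environment, w.h.p. the following hold simultaneously for all $\lambda>0$ with $E_\lambda\neq[N]$.*

1. *If $N\kappa(c_\lambda)\le(1-\varepsilon)d$, the surrogate is saturated and has no maximizer. Along every maximizing sequence, $d_2(P_\mu\|Q)\to\infty$.*
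2. *If $N\kappa(c_\lambda)\ge(1+\varepsilon)d$, the surrogate is not saturated.*

A sufficient condition can be checked by counting trajectories.

**Corollary 5.2.** *Assume (2) and fix $\varepsilon\in(0,1)$. In every environment, w.h.p. every set $S_c$ with $N\psi(|S_c|/N)\le(1-\varepsilon)d$ is a face.*

Thus, under (2), about $2k\log(N/k)$ parameters suffice for saturation when there are $k\ll N$ elite trajectories.

The corollary also applies to local optimization. Taking $b=0.276$ shows that $\psi(1/2)<0.696$. Hence, if $d\ge0.7N$, then w.h.p. the gradient flow started at $\mu=0$ diverges whenever at most half of the returns exceed $\mathcal L_\lambda(0)$. Indeed, any finite limit point of the flow would be stationary, which Lemma 3.1 excludes.

### 5.2 Large Batches

A large batch can prevent saturation. The optimizer can still select a smaller group of lucky trajectories.

**Theorem 5.3.** *Assume (2), fix $p\in(0,1]$, and suppose that $\Pr(R\ge c)\ge p$ under $Q$. Then w.h.p. there is a ray along which, for all $\lambda>0$,*

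$$
\lim_{\|\mu\|\to\infty}\mathcal L_\lambda(\mu)\ \ge\ c-\lambda\sqrt{\max\Big\{\frac{20\log(2e/p)}{d},\ \frac{8}{pN}\Big\}} .
$$

Once $N$ exceeds a constant multiple of $d$, the bound no longer depends on $N$. If $\lambda=o(\sqrt{\min\{d,N\}})$, the optimized surrogate asymptotically reaches every fixed upper quantile of the return. For example, when the returns are independent fair signs, $J\equiv0$ while $\sup_\mu\mathcal L_\lambda\to1$ in probability.

### 5.3 The Size of the Penalty

**Theorem 5.4.**

1. *For all $d$ and $N$, if $\lambda>2\sqrt{\min\{d,N\}}$, then $\mathcal L_\lambda$ has a maximizer.*
2. *Under (2), there is a deterministic environment with $\sup_\mu J(\mu)\to1$ in which the following holds w.h.p. For every $0<\lambda\le\frac12\sqrt{\min\{d,N\}}$, the surrogate has no maximizer, and $J(\mu)\to-1$ along every maximizing sequence.*

Up to a logarithm, the same order is needed for (1) to be a lower confidence bound for all targets at once. By Theorem 5.3 with fair signs, $c=1$ and $p=1/2$, this property fails w.h.p. under (2) when $\lambda\le\frac17\sqrt{\min\{d,N\}}$. It holds trivially when $\lambda\ge2\sqrt N$. By the next result, at a fixed confidence level it also holds for some $\lambda$ of order $\sqrt d\log N$.

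**Proposition 5.5.** *There is an absolute constant $C$ such that, for all $d\geq1$, $N\ge2$, $\delta\in(0,1)$ and all environments, with probability at least $1-\delta$,*

$$
|\widetilde J(\mu)-J(\mu)|\le C\sqrt{\frac{(d\log N+\log(1/\delta))\log N}{\widehat{\mathrm{ESS}}(\mu)}}\qquad\text{for all }\mu\in\mathbb R^d .
$$

## 6 Discussion and Conclusions

We have located the dimension at which a Gaussian mean shift can imitate the best reweighting of a batch, in every environment and under assumption (2). The results show that the effective sample size penalty admits no dimension-free guarantee. With the choice $\lambda=\sqrt{(1-\delta)/\delta}$ of [1], even guaranteeing that a maximizer exists requires $\delta=O(1/\min\{d,N\})$.

The results have three limits.

- The threshold is sharp for saturation. Below it a maximizer may still fail to exist, and we determine the existence threshold only in the worst case and within a factor of four in $\lambda$.
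- Sharpness is proved for fixed covariance. When the relevant set is a face, saturation, non-attainment and the absence of stationary points persist if the covariance is also learned (Appendix B.1). They may then begin at a smaller dimension.
- The exponent in (2) is not optimized, and the asymptotic statements do not apply literally at the sizes used in [1].

Our results do not contradict the experiments of [1], which allow at most 20 offline iterations per batch. They suggest that this cap supplies regularization that the penalty does not.

## References

[1] A. M. Metelli, M. Papini, F. Faccio, M. Restelli. Policy optimization via importance sampling. NeurIPS, 2018.

[2] A. Kong. A note on importance sampling using standardized weights. Technical report, University of Chicago, 1992.

[3] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab., 2018.

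[4] A. Swaminathan, T. Joachims. The self-normalized estimator for counterfactual learning. NeurIPS, 2015.

[5] D. Donoho, J. Tanner. Neighborliness of randomly projected simplices in high dimensions. PNAS, 2005.

[6] D. Donoho, J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. J. Amer. Math. Soc., 2009.

[7] E. Candès, P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. Ann. Statist., 2020.

[8] A. M. Metelli, M. Papini, N. Montali, M. Restelli. Importance sampling techniques for policy optimization. JMLR, 2020.

[9] I. Kuzborskij, C. Szepesvári. Efron–Stein PAC-Bayesian inequalities. arXiv:1909.01931, 2019.

[10] A. Vershik, P. Sporyshev. Asymptotic behavior of the number of faces of random polyhedra and the neighborliness problem. Selecta Math. Soviet., 1992.

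[11] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.

[12] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. Inf. Inference, 2014.

[13] S. Oymak, J. Tropp. Universality laws for randomized dimension reduction, with applications. Inf. Inference, 2018.

[14] A. Montanari, B. Saeed. Universality of empirical risk minimization. COLT, 2022.

[15] M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal., 1996.

[16] T. Tao. Szemerédi's regularity lemma revisited. Contrib. Discrete Math., 2006.

[17] O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

[18] J. Duchi, H. Namkoong. Variance-based regularization with convex objectives. JMLR, 2019.

[19] E. Nelson. The free Markoff field. J. Funct. Anal., 1973.

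[20] A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.

## Index of the Appendix

- Appendix A compares the results with earlier work and credits the techniques.
- Appendix B lists the external results used and gives all proofs.

## A Related Works

**Importance sampling.** The confidence bound of [1] and its extensions in [8] concern a fixed target. Kuzborskij and Szepesvári [9] give semi-empirical and PAC-Bayesian upper bounds for the self-normalized estimator. Swaminathan and Joachims [4] identify overfitting of the sum of the weights and remove it by self-normalization. The effect studied here remains after both self-normalization and penalization. We know of no earlier threshold for the objective (1).

**Random polytopes.** The weak threshold goes back to Vershik and Sporyshev [10] and Donoho and Tanner [5, 6]. It covers sets chosen independently of the points. The strong threshold of [5, 6] covers all sets of a given size, so it gives a sufficient condition for elite sets. In the sparse regime, however, it asks for about $e$ times the dimension needed in Corollary 5.2.

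Formula (3) is analogous to the formula of Candès and Sur [7], whose labels depend on one direction. Existing universality theorems relax the Gaussian assumption, but use a fixed set [13] or labels that depend on a bounded number of directions [14]. Theorem 4.1 keeps the points Gaussian and allows any labeling rule.

**Techniques.** The description of the closure of an exponential family by faces is classical [17]. Weights of the form $(R_i-c)_+$ are familiar from $\chi^2$-robust optimization [18]. Locating conic phase transitions by Gaussian comparison is standard [11–13]. Lemma 4.2 combines Talagrand's coordinatewise transport [15] with an information-increment argument in the style of [16]. The step we add is to choose the coupling whose remainder has the second-moment matrix of least Frobenius norm.

## B Proofs and Derivations

We use the following results. For a nonempty compact subset $A$ of a unit sphere, let $\omega(A)=\mathbb E\max_{a\in A}\langle a,\mathbf Z\rangle$, with $\mathbf Z$ standard Gaussian. We have $\omega(A)\ge0$ and $\sqrt n-1\le\omega(\mathbb S^{n-1})\le\sqrt n$.

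- **(G)** Gordon [11]. If $G$ has i.i.d. standard normal entries and $A,B$ are nonempty compact subsets of unit spheres, then $\mathbb E\min_{a\in A}\max_{b\in B}\langle b,Ga\rangle\ge\omega(B)-\omega(A)$.
- **(P)** Gaussian Poincaré inequality. A 1-Lipschitz function of a standard Gaussian vector has variance at most 1.
- **(T)** Talagrand [15]. If $\xi$ has law $\nu\ll\mathcal N(0,1)$ and distribution function $H$, then $\mathbb E\big(\xi-\Phi^{-1}(H(\xi))\big)^2\le2D_{\mathrm{KL}}(\nu\|\mathcal N(0,1))$.
- **(H)** Hypercontractivity [19]. Jointly Gaussian standard normals with correlation $t$ satisfy $\Pr(\xi>a,\ \xi'>a)\le\bar\Phi(a)^{2/(1+|t|)}$.

We also use the elementary tail bounds

$$
\varphi(z)\le(1+z_+)\bar\Phi(z)\quad(z\in\mathbb R),\qquad
\bar\Phi(z')\le\bar\Phi(z)e^{-(z'^2-z^2)/2}\quad(z'\ge z\ge0). \tag{5}
$$

Integrating the second one gives

$$
\mathbb E(Z-t)_+^2\le2\bar\Phi(t)\min\{1,t^{-2}\}\qquad(t\ge0). \tag{6}
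$$

In (4), the lower bound follows from the independence of $Z$. The last bound follows by taking $b=0$, or by taking $b=\sqrt{2\log(1/\rho)}$ and using (6).

### B.1 Proof of Lemma 3.1

**Lemma B.1.** *Let $w$ be a probability vector with support $S\ne[N]$. Then $w$ is a limit of vectors $\widetilde w(\mu)$ if and only if $S$ is a face. In that case $|S|\le d$, and there are $u,b$ with $\langle u,x_i\rangle=b$ on $S$ and $\langle u,x_i\rangle<b$ off $S$. Moreover, for some $\mu_0$,*

$$
\widetilde w(\mu_0+tu)=(1-\epsilon_t)w+\epsilon_tz_t,
$$

*where $z_t$ is a probability vector supported off $S$ and $0<\epsilon_t\to0$ as $t\to\infty$.*

*Proof.* Suppose $\widetilde w(\mu_n)\to w$. Since $w$ has a zero entry, $\|\mu_n\|\to\infty$. Along a subsequence, $\mu_n/\|\mu_n\|\to u$. For $i\in S$ and any $j$, the sequence $\langle\mu_n,x_j-x_i\rangle$ is bounded above. Thus $\langle u,x_j-x_i\rangle\le0$, and $S$ is a face.

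Conversely, let $S$ be a face, and let $S'\supseteq S$ index all the points on its hyperplane. By general position, $|S'|\le d$ and these points are affinely independent. Choose an affine function equal to $0$ on $S$ and $-1$ on $S'\setminus S$. Adding a small multiple of it to $\langle u,\cdot\rangle-b$ makes all the inequalities off $S$ strict. Affine independence also gives $\mu_0$ such that $\langle\mu_0,x_i\rangle-\log w_i$ is constant on $S$. The last claim follows. ∎

Now let $c=c_\lambda$. For a probability vector $w$, the Cauchy–Schwarz inequality gives

$$
F(w)-c\le\sum_iw_i(R_i-c)_+-\lambda\|w\|\le0,
$$

with equality throughout exactly when $w=w^*$. By compactness, $\mathcal L_\lambda(\mu_n)\to c_\lambda$ if and only if $\widetilde w(\mu_n)\to w^*$. Part 1 follows from Lemma B.1 and the positivity of every $\widetilde w_i(\mu)$.

For part 2, we may assume $S_c\neq\emptyset$, since otherwise $\mathcal L_\lambda<c$ everywhere. Take $u,b$ from Lemma B.1 for $S_c$, and write $w=\widetilde w(\mu)$. Differentiating and using $\langle w,\nabla F(w)\rangle=F(w)$ gives

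$$
\langle u,\nabla\mathcal L_\lambda(\mu)\rangle
=\sum_{i\notin S_c}w_i\,\big(b-\langle u,x_i\rangle\big)\Big(\mathcal L_\lambda(\mu)-R_i+\frac{\lambda w_i}{\|w\|}\Big).
$$

Every term is positive when $\mathcal L_\lambda(\mu)\ge c$. ∎

For a Gaussian target with any nonsingular covariance $\Sigma$, shifting the mean by $\Sigma u$ multiplies the weights by $e^{\langle u,x_i\rangle}$, up to a common factor. The ray construction and the derivative computation therefore apply unchanged. This proves the remark on learned covariances in Section 6.

### B.2 Proof of Lemma 4.2

Let $I(\cdot\,;\cdot)$ denote mutual information. The entropy of $y$ is at most $h$. Put $\eta=h/s$.

**Choice of the subspace.** Among the subspaces that contain $v$ and satisfy $I(x_V;y)\ge\eta(\dim V-1)$, choose one of largest dimension. The span of $v$ is a candidate. Since $I(x_V;y)\le h$, we have $\dim V\le s+1$. By maximality, every $V'\supseteq V$ satisfies

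$$
I(x_{V'};y)-I(x_V;y)\le\eta\,(\dim V'-\dim V). \tag{7}
$$

**A coupling for each basis.** Let $e_1,\dots,e_n$ be an orthonormal basis of $V^\perp$. Put $\xi_j=\langle e_j,x\rangle$ and $\mathcal F_j=\sigma(x_V,y,\xi_1,\dots,\xi_j)$. Let $\pi_j$ be the conditional probability of the realized label given $(x_V,\xi_1,\dots,\xi_j)$, and set $a_j=-\log\pi_j\ge0$.

By Bayes' rule, the law of $\xi_j$ given $\mathcal F_{j-1}$ has density $\pi_j/\pi_{j-1}$ with respect to $\mathcal N(0,1)$. Let $H_j$ be its distribution function, and define

$$
g_j=\Phi^{-1}(H_j(\xi_j)),\qquad\Delta_j=\xi_j-g_j .
$$

Each $g_j$ is $\mathcal F_j$-measurable and is standard normal given $\mathcal F_{j-1}$. Hence $g=\sum_jg_je_j$ is standard Gaussian on $V^\perp$ and independent of $(x_V,y)$. By (T),

$$
\mathbb E[\Delta_j^2\mid\mathcal F_{j-1}]\le2\,\mathbb E[a_{j-1}-a_j\mid\mathcal F_{j-1}]. \tag{8}
$$

The quantity $\mathbb E(a_0-a_m)$ is the information about $y$ gained by adding $e_1,\dots,e_m$ to $V$. So (7) and (8) give

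$$
\sum_{j\le m}\mathbb E\Delta_j^2\le2\min\{h,\eta m\}\qquad(1\le m\le n). \tag{9}
$$

Summing (8) also gives $\mathbb E[\sum_{l>j}\Delta_l^2\mid\mathcal F_j]\le2a_j$. Put $B_j=\Delta_j^2+4a_j$. Expanding the square, for any $T>0$,

$$
\mathbb E\|\Delta\|^4\le\sum_j\mathbb E[\Delta_j^2B_j]\le2hT+\sum_j\mathbb E\big[B_j^2\mathbf 1\{B_j>T\}\big].
$$

There are two labels, so $\Pr(a_j>t)\le2e^{-t}$. Both $\xi_j$ and $g_j$ are standard normal. Together these facts give $\Pr(B_j>t)\le4e^{-t/16}$. By Cauchy–Schwarz, each term of the last sum is at most $Ce^{-T/32}$. Taking $T=64\log N$ and using $n\le N$ gives the fourth-moment bound of the lemma.

**Choice of the coupling.** Consider all laws of $(x,y,g)$ such that:

- $(x,y)$ has the given law;
- $g$ is standard Gaussian on $V^\perp$ and independent of $(x_V,y)$;
- $\Delta=x-x_V-g$ satisfies $\mathbb E\|\Delta\|^2\le2h$ and the fourth-moment bound.

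The first two conditions prescribe marginals, so this family is convex and weakly compact. It contains all the couplings constructed above. The matrix $\mathbb E\Delta\Delta^T$ is an affine function of the law. It is also continuous, because the fixed Gaussian marginals give uniform integrability.

Choose a member whose matrix $\Sigma$ has least Frobenius norm. By convexity, $\|\Sigma\|_F^2\le\operatorname{tr}(\Sigma\Sigma')$ for the matrix $\Sigma'$ of any other member. Let $\sigma_1\ge\dots\ge\sigma_n\ge0$ be the eigenvalues of $\Sigma$ on $V^\perp$. Take $\Sigma'$ from the coupling associated with the corresponding ordered eigenbasis. Summation by parts and (9) yield

$$
\|\Sigma\|_F^2\le\sum_j\sigma_j\Sigma'_{jj}\le2\eta\sum_j\sigma_j\le4\eta h=\frac{4h^2}s .\qquad∎
$$

### B.3 Proof of Theorem 4.1

We may pass to subsequences throughout.

**Step 1: reductions.** If $d\ge N$, all the points lie on a hyperplane, so every set is a face. Also $N\kappa\le d$, so there is nothing more to prove.

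If $N\rho>2d$, then $N\kappa>2d$ by (4). Also $|S|>d$ w.h.p., so $S$ is not a face.

If $N\rho<d/(8\log N)$, switch labels from 0 to 1 independently so that $N\rho=d/(8\log N)$. By (4), $N\kappa\le d/2$ both before and after this change. Subsets of faces are faces, so it suffices to treat the enlarged set.

We may therefore assume

$$
d<N,\qquad\frac d{8\log N}\le N\rho\le2d .
$$

For large $N$ this gives $\log(e/\rho)\le2\log N$, $Nh\le4d\log N$ and $N\kappa\le8d\log N$.

**Step 2: near-minimizers are bounded.** For $\theta=(v,b)$, put

$$
W=Z+\langle v,x\rangle-b,\qquad\sigma^2=1+\|v\|^2,\qquad M(\theta)=\mathbb E\,\ell_y(W).
$$

Suppose $M(\theta)\le\kappa+d/N$. Then $M(\theta)\le\rho B^2$ with $B^2=12\log N$. Markov's inequality gives $\Pr(y=1,\ |W|>2B)\le\rho/4$ and $\Pr(W>2B)\le\rho/4$. Since $W\sim\mathcal N(-b,\sigma^2)$, the number $t=(b-2B)/\sigma$ satisfies

$$
\bar\Phi(t)\ge\frac{3\rho}4,\qquad\bar\Phi\Big(t+\frac{4B}\sigma\Big)\le\frac\rho4 .
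$$

Thus $t_+=O(\sqrt{\log N})$ and $b>-2B$. Integrating the bound on $\varphi/\bar\Phi$ in (5) gives

$$
\log3\le\frac{4B}\sigma\Big(1+t_++\frac{4B}\sigma\Big).
$$

Consequently,

$$
\sigma=O(\log N),\qquad|b|=O(\log^{3/2}N). \tag{10}
$$

In particular, the infimum in (3) is attained at some $\theta^*=(v^*,b^*)$.

**Step 3: decomposition.** Apply Lemma 4.2 with $v=v^*$ and $s=\log^3N$, independently to each sample. Let $n=\dim V^\perp=(1-o(1))d$. Let $G$ and $D$ be the $N\times n$ matrices with rows $g_i$ and $\Delta_i$. Then

$$
\mathbb E\|D\|_{\mathrm{op}}^4\le\mathbb E\|DD^T\|_F^2\le N\,\mathbb E\|\Delta\|^4+N^2\|\mathbb E\Delta\Delta^T\|_F^2
=O\Big(d\log^2N+\frac{d^2}{\log N}\Big).
$$

Hence $\|D\|_{\mathrm{op}}=o_P(\sqrt d)$.

Define the polyhedral cone

$$
\mathcal K=\{z\in\mathbb R^N:z_i=0\text{ on }S,\ z_i\le0\text{ off }S\}+\{(\langle v,x_i\rangle-b)_i:v\in V,\ b\in\mathbb R\}.
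$$

It is independent of $G$. We claim that, almost surely,

$$
S\text{ is a face}\iff(G+D)u\in\mathcal K\text{ for some }u\in\mathbb R^n\setminus\{0\}. \tag{11}
$$

The right side says that $S$ is a face with a normal vector outside $V$. Suppose that $S$ is a face with a normal vector in $V$. The projected points are in general position in $V$, so at most $\dim V<n$ sample points lie on the hyperplane. Add to the normal a small nonzero vector of $V^\perp$ orthogonal to those points. All the constraints remain valid, which proves (11).

**Step 4: the distance to the cone.** Let $\mathbf Z\sim\mathcal N(0,I_N)$ be independent of everything else. Then

$$
\operatorname{dist}(\mathbf Z,\mathcal K)^2=\min_{\theta\in V\times\mathbb R}M_N(\theta),\qquad
M_N(\theta)=\sum_i\ell_{y_i}\big(Z_i+\langle v,x_i\rangle-b\big).
$$

Let $\Theta=\{\theta\in V\times\mathbb R:NM(\theta)\le N\kappa+d\}$. This compact convex set contains $\theta^*$ in its interior, and its points satisfy (10). We show that

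$$
\sup_\Theta|M_N-NM|=o_P(d). \tag{12}
$$

Multiply each summand by the indicator of $Z_i^2+\|(x_i)_V\|^2\le4s$. This event fails with probability $e^{-\Omega(s)}$. So w.h.p. no summand changes, and the mean of the sum changes by $o(1)$ uniformly on $\Theta$.

By (10), the truncated summands are nonnegative and bounded by $O(\log^5N)$. Their total mean is $O(d\log N)$, so their total variance is $O(d\log^6N)$. They are Lipschitz on $\Theta$ with a polylogarithmic constant, and $\Theta$ has an $N^{-2}$-net of log-cardinality $O(\log^4N)$. By Bernstein's inequality and a union bound, w.h.p. the uniform deviation is

$$
O\big(\sqrt d\,\log^5N+\log^9N\big)=o(d).
$$

This proves (12).

It follows that w.h.p. $M_N>M_N(\theta^*)$ on the boundary of $\Theta$. By convexity, $M_N$ then attains its minimum in $\Theta$. Hence $\operatorname{dist}(\mathbf Z,\mathcal K)^2=N\kappa+o_P(d)$.

Let $\mathcal K^\circ$ be the polar cone and $A=\mathcal K^\circ\cap\mathbb S^{N-1}$, with the convention $\omega(\emptyset)=0$. The distance from $\mathbf Z$ to $\mathcal K$ equals $(\max_{r\in A}\langle r,\mathbf Z\rangle)_+$. Applying (P) conditionally on $\mathcal K$ gives

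$$
\omega(A)=\sqrt{N\kappa}+o_P(\sqrt d). \tag{13}
$$

**Step 5: comparison.** Suppose $N\kappa\ge(1+\varepsilon)d$. By (13), $A$ is nonempty w.h.p. Applying (G) and (P) conditionally on $\mathcal K$ gives

$$
\min_{\|u\|=1}\max_{r\in A}\langle r,(G+D)u\rangle\ge\omega(A)-\sqrt n-\|D\|_{\mathrm{op}}-O_P(1).
$$

The right side is positive w.h.p. By (11), $S$ is not a face.

Suppose instead that $N\kappa\le(1-\varepsilon)d$. If $A$ is empty, then $\mathcal K=\mathbb R^N$ and $S$ is a face. Otherwise, (G) and (P) applied to $G^T$ give

$$
\min_{r\in A}\|(G+D)^Tr\|\ge\sqrt n-1-\omega(A)-\|D\|_{\mathrm{op}}-O_P(1).
$$

So w.h.p. this minimum is positive and $\omega(A)<\sqrt n-1$.

On that event, assume that $S$ is not a face. By (11), the polyhedral cone $(G+D)^T\mathcal K^\circ$ has polar $\{0\}$, so it equals $\mathbb R^n$. For each $r\in\mathcal K^\circ$ there is then $r'\in\mathcal K^\circ$ with $(G+D)^T(r+r')=0$. Positivity of the minimum forces $r'=-r$. Thus $\mathcal K^\circ$ is a subspace, and its dimension is at least $n$. This gives $\omega(A)\ge\sqrt n-1$, a contradiction. ∎

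### B.4 Proofs of Theorem 5.1 and Corollary 5.2

The events "$S_c$ is a face" are nested in $c$. The probability that they hold for all $c$ with $N\kappa(c)\le(1-\varepsilon)d$ is therefore the infimum of their probabilities. This infimum tends to one, because Theorem 4.1 holds along every sequence of labeling rules. In the same way, w.h.p. no $S_c$ with $N\kappa(c)\ge(1+\varepsilon)d$ is a face. Taking $c=c_\lambda$ and applying Lemma 3.1 proves Theorem 5.1. ∎

For the corollary we may assume $d<N$. The function $\psi$ is an infimum of nondecreasing affine functions, so it is concave and nondecreasing. By (4), it is continuous on $[0,1]$, with $\psi(0)=0$ and $\psi(1)=1$. Choose $\rho$ with $N\psi(\rho)=(1-\varepsilon/2)d$. Then $N\rho\to\infty$ by (2) and (4).

Let $y$ indicate the upper $\rho$-fraction of the return distribution, breaking ties with an independent uniform variable. By (4) and Theorem 4.1, w.h.p. $S$ is a face. Also $|S|\ge(1-\varepsilon/2)N\rho$ w.h.p. Concavity then gives

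$$
N\psi(|S|/N)\ge(1-\varepsilon/2)^2d>(1-\varepsilon)d .
$$

Every $S_c$ in the statement thus has fewer elements than $S$. Since $S$ consists of the largest returns, $S_c\subseteq S$, and $S_c$ is a face. ∎

### B.5 Proof of Theorem 5.3

**Lemma B.2.** *Suppose that $y=1$ implies $\langle u,x\rangle>a$, for a unit vector $u$ and some $a\ge0$. If $\rho=\alpha\bar\Phi(a)$ with $\alpha\in(0,1]$, then $\kappa\le5\rho\log(e/\alpha)$.*

*Proof.* Put $\tau=\log(e/\alpha)\ge1$, $\xi=\langle u,x\rangle$ and $t=\sqrt{a^2+2\tau}$. In (3), use

$$
W=Z+\frac{a(\xi-a)}{\sqrt{2\tau}}-\sqrt{2\tau}.
$$

This variable has the law of $t(Z-t)/\sqrt{2\tau}$. By (5) and (6),

$$
\mathbb EW_+^2\le\bar\Phi(t)/\tau\le\bar\Phi(a)e^{-\tau}\le\rho .
$$

Also by (5), $\Pr(y=1,\ a(\xi-a)>z)\le\bar\Phi(a)\min\{\alpha,e^{-z}\}$ for $z>0$. Integrating against $2z$ gives $\mathbb E[y\,a^2(\xi-a)^2]\le\rho(\tau^2+1)$. The cross terms in $\mathbb E[yW^2]$ are zero or negative, so

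$$
\mathbb E[yW^2]\le\rho\Big(1+2\tau+\frac{\tau^2+1}{2\tau}\Big)\le\rho(1+3\tau).
$$

Hence $\kappa\le\rho(2+3\tau)\le5\rho\tau$. ∎

To prove the theorem, set

$$
\alpha=\frac p2,\qquad m=\min\Big\{\frac d{10\log(e/\alpha)},\ \frac{\alpha N}2\Big\},\qquad q=\frac m{\alpha N}\le\frac12,
$$

and define $a\ge0$ by $\bar\Phi(a)=q$.

We first find a half-space of measure $q$ in which high returns remain common. Let $u,u'$ be independent uniform unit vectors, and put $\phi(x)=\Pr_u(\langle u,x\rangle>a)/q$. Then $\mathbb E\phi=1$, and (H) gives

$$
\mathbb E\phi^2\le\mathbb E\,q^{-2|\langle u,u'\rangle|}=1+o(1).
$$

The last step holds because $\sqrt d\,\langle u,u'\rangle$ is uniformly sub-Gaussian and $\log(1/q)\le\log N=o(\sqrt d)$. Therefore

$$
\mathbb E_u\Pr\big(R\ge c\mid\langle u,x\rangle>a\big)=\mathbb E\big[\phi(x)\mathbf 1\{R\ge c\}\big]\ge p-o(1).
$$

For large $N$, fix $u$ for which this conditional probability is at least $\alpha$.

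Thin the event $\{R\ge c,\ \langle u,x\rangle>a\}$ with an independent coin to obtain a label with $\rho=\alpha q=m/N$. Lemma B.2 gives $N\kappa\le d/2$. By Theorem 4.1, w.h.p. $S$ is a face, and w.h.p. $m/2\le|S|<N$. By Lemma B.1, the weights converge along a ray to the uniform distribution on $S$. The limit of $\mathcal L_\lambda$ along this ray is at least $c-\lambda\sqrt{2/m}$. ∎

### B.6 Proof of Theorem 5.4

**Part 1.** Let $w$ maximize $F$ on the closure of $\{\widetilde w(\mu):\mu\in\mathbb R^d\}$. Suppose its support $S$ is not $[N]$. By Lemma B.1, $|S|\le\min\{d,N\}$, so

$$
F(w)\le1-\lambda/\sqrt{|S|}<-1 .
$$

The vectors $w$ and $z_t$ of that lemma have disjoint supports. Hence, for large $t$,

$$
F\big((1-\epsilon_t)w+\epsilon_tz_t\big)\ge(1-\epsilon_t)F(w)-\epsilon_t-O(\epsilon_t^2)>F(w),
$$

a contradiction. So $w$ is positive. The vector $(\log w_i)_i$ then lies in the closed subspace $\{(\langle\mu,x_i\rangle-b)_i:\mu\in\mathbb R^d,\ b\in\mathbb R\}$. Thus $w=\widetilde w(\mu)$ for some $\mu$.

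**Part 2.** Let $m=\min\{d,N\}$ and $\bar\Phi(a)=m/(10N)$, and fix a unit vector $u$. Set $R=1$ if $\langle u,x\rangle>a$ and $\|x\|^2\le2d$, and set $R=-1$ otherwise.

For each $N$, $J(\mu)\to-1$ as $\|\mu\|\to\infty$. On the other hand, $J((a+\log N)u)\to1$ as $N\to\infty$, because $a+\log N=o(\sqrt d)$.

W.h.p. all the samples have $\|x_i\|^2\le2d$, so the set of successes is $S=\{i:\langle u,x_i\rangle>a\}$. Lemma B.2 with $\alpha=1$ gives $N\kappa\le d/2$ for this label. Thus w.h.p. $S$ is a face and $m/16\le|S|<N$. For $\lambda\le\sqrt m/2$ we then have $c_\lambda=1-\lambda/\sqrt{|S|}\ge-1$, so $E_\lambda=S$. Lemma 3.1 completes the proof. ∎

### B.7 Proof of Proposition 5.5

We use Theorem 6 of Maurer and Pontil [20]. Consider a class of $[0,1]$-valued functions whose restriction to any $2N$ points has an $\ell_\infty$-cover of radius $1/N$ and size at most $\mathcal M$. Put $L=\log(10\mathcal M/\delta)$. For $N\ge16$, with probability at least $1-\delta$, every $f$ in the class satisfies

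$$
\mathbb Ef-\frac1N\sum_if_i\le\sqrt{\frac{18\,\widehat{\mathrm{Var}}(f)\,L}N}+\frac{15L}{N-1},
$$

where $f_i$ is the value at the $i$-th sample and $\widehat{\mathrm{Var}}$ is the unbiased sample variance.

Apply this to indicators of half-spaces, to the functions $\phi=\min\{1,e^{\langle\mu,x\rangle-b}\}$, $\phi R_+$ and $\phi(-R)_+$, and to one minus each of these. On $2N$ points, their values are determined within $1/N$ by the signs of $O(N^2)$ affine functions of $(\mu,b)$. Hence $\log\mathcal M=O(d\log N)$.

Let $k=C_0(d\log N+\log(1/\delta))$, with $C_0$ a large absolute constant. If $k>N/2$, the proposition is trivial, since $\widehat{\mathrm{ESS}}\le N$. Otherwise, with probability at least $1-\delta$, all half-space indicators and all functions $\phi$ and $\phi R$ satisfy

$$
\Big|\sum_if_i-N\,\mathbb Ef\Big|\le\frac14\Big(\sqrt{k\textstyle\sum_if_i^2}+k\Big). \tag{14}
$$

Work on this event. Define $a\in[0,\sqrt{2\log N}]$ by $\bar\Phi(a)=k/N$. Write $\mu=ru$ with $r\ge0$ and $\|u\|=1$, and put

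$$
z(x)=e^{r(\langle u,x\rangle-a)},\quad\phi=\min\{1,z\},\quad A=\sum_iz_i,\quad T^2=\sum_iz_i^2,\quad
\epsilon=\frac{\sqrt k\,T}A=\sqrt{\frac k{\widehat{\mathrm{ESS}}(\mu)}} .
$$

We may assume $\epsilon\le1/10$, since otherwise the bound is trivial.

By (14), the number of samples with $\langle u,x_i\rangle>a$ is between $k/2$ and $2k$. Thus $k\le2T^2$, which gives $k\le\sqrt2\,\epsilon A$. Also $\sum_i(z_i-\phi_i)\le\sqrt{2k}\,T$. Applying (14) to $\phi$ and $\phi R$ yields

$$
|A-N\mathbb E\phi|\le3\epsilon A,\qquad|A\widetilde J(\mu)-N\mathbb E[\phi R]|\le3\epsilon A .
$$

Hence $|\widetilde J(\mu)-\mathbb E[\phi R]/\mathbb E\phi|\le6\epsilon$.

It remains to bound the truncation bias. The likelihood ratio of $P_\mu$ to $Q$ is $tz$, with $t=\varphi(a-r)/\varphi(a)$. Let $\pi=\bar\Phi(a-r)$ be the target mass of $\{\langle u,x\rangle>a\}$. Truncation removes target mass at most $\pi$, so $|J(\mu)-\mathbb E[\phi R]/\mathbb E\phi|\le2\pi$. Moreover,

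$$
\frac{N(1-\pi)}t=N\mathbb E\phi-k\ge\frac A2 .
$$

The elementary inequality $\Phi\bar\Phi\le\varphi$ and (5) give

$$
\pi(1-\pi)\le t\varphi(a)\le\frac{t(1+a)k}N .
$$

Combining the last two displays, $\pi\le2(1+a)k/A\le3(1+a)\epsilon$. The total error is at most $6(2+a)\epsilon$, which proves the proposition. ∎
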